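\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\w}{\omega}
\newcommand{\hw}{\hat\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\actA}{\mathsf{a}}
\newcommand{\actB}{\mathsf{b}}
\newcommand{\actD}{\mathsf{d}}

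\title{Bayesian Exploration with Private Types:\\ Exact Incentives and Optimal Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system learns from its users, but it can only advise them, and it may not know their preferences. Immorlica, Mao, Slivkins and Wu modeled this as Bayesian Exploration with private types. They obtained regret $O(\log T)$ over $T$ rounds, relative to the best explorable menu, with a policy that is approximately incentive-compatible. We remove the approximation and determine the optimal regret, including its leading coefficient, on every finite instance. Every incentive-compatible policy has regret at least $c\ln T-O(1)$, where $c$ is the value of an explicit linear program. One exactly incentive-compatible policy, which does not know $T$, has regret at most $c\ln T+O(1+\sqrt{c\ln T})$. Neither error term can be improved in general. In particular, the optimal regret is either bounded or logarithmic, and we give an algorithm that decides which. The linear program ties the states of the world together through the agents' incentives, and this can raise $c$ by an arbitrarily large factor.
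\end{abstract}

\section{Introduction}

A platform that recommends restaurants or films learns about them only when its users try them. The platform gains from an occasional experiment, while the user who carries it out usually does not. Kremer, Mansour and Perry \cite{KMP} observed that the platform can often run experiments without paying for them, because a user who does not see past feedback cannot tell an experiment from good advice. In the resulting model, known as \emph{Bayesian Exploration} \cite{MSSW}, a principal commits to a recommendation policy for a sequence of $T$ agents. The policy must be \emph{Bayesian incentive-compatible} (BIC): obeying is a best response for each agent, given what she knows.

Immorlica, Mao, Slivkins and Wu \cite{IMSW} let the agents differ in their preferences, or \emph{types}. Their main theorem concerns \emph{private types}, which the principal never observes. Here a recommendation is a \emph{menu} that lists an action for each type, and the benchmark is the best menu that some BIC policy can explore in the realized state of the world. For every $\delta>0$, they construct a policy with regret $O(\log T)$ that is $\delta$-BIC, meaning that an agent may lose up to $\delta$ by obeying. This leaves open whether the loss is needed, whether the logarithm is needed, and what the optimal regret is.

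\xhdr{Our scope.}
We answer the three questions for all finite instances, without any assumption on ties, supports or identifiability. Let $R^*(T)$ be the infimum of the regret over exactly BIC policies. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that
\begin{equation}\label{eq:main}
c\ln T-C\;\le\;R^*(T)\;\le\;c\ln T+C\bigl(1+\sqrt{c\ln T}\bigr)\qquad\text{for all }T\ge1 .
\end{equation}
Here $C$ depends only on the instance, and $c\ge0$ is the value of the linear program \eqref{eq:LP}. A single policy attains the upper bound for all $T$ at once. The lower bound holds even for policies designed for a given $T$.

\xhdr{Explorability.}
To write down the program, one needs to know which menus are explorable in each state. These sets are defined by quantifying over policies of unbounded length. We compute them exactly, in time polynomial in the size of the instance and the number of menus. We can then decide whether $c=0$, which by \eqref{eq:main} is the condition for bounded regret. It holds precisely when no state has a \emph{rival}: a more rewarding state that looks the same under the optimal menus, and that no explorable menu can rule out with certainty.

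\xhdr{Comparative statics for regret.}
Three examples accompany the theorems. In the first, $c>0$ and $R^*(T)=c\ln T+O(1)$. In the second, incentives raise the leading coefficient by an arbitrary factor, even in comparison with policies confined to the same explorable menus. In the third, $R^*(T)=c\ln T+\Theta(\sqrt{\ln T})$. Thus both ends of \eqref{eq:main} are attained.

\xhdr{Our techniques.}
Private types make the feedback noisy, and an arbitrarily small estimation error can violate an incentive constraint that holds with equality. We cancel such errors exactly. A warm-up of constant length yields nonnegative unbiased estimators for a suitable class of functions of the state. With them, the principal can shift the weight of a recommendation up or down in any state that she can distinguish from the others. Inserting these corrections at random times turns a nearly BIC policy into a BIC one, at a cost proportional to its total error.

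We apply this transformation to a policy that follows the linear program for the maximum-likelihood state. Martingale arguments bound its total error by $O(\sqrt{\ln T})$, and by $O(1)$ when there are no rivals. For the lower bound, we show that low regret in one round yields a feasible solution of the program, built from the preceding rounds.

\xhdr{Discussion.}
We keep the assumptions of a common prior, commitment, and obedience under indifference. The additive constant $C$ includes the warm-up and may be very large. Our policy is explicit, and for a fixed instance it uses polynomially many (in $t$) exact real-arithmetic operations in round $t$. We do not claim that it is efficient in the size of the instance.

\xhdr{Related work.}
To our knowledge, the theorem in \cite[Section~5]{IMSW} is the best previous guarantee for arbitrary finite instances with private types. Mansour, Slivkins and Syrgkanis \cite{MSS} obtain optimal regret rates for stochastic rewards, up to prior-dependent factors, when all actions are explorable. Mansour, Slivkins, Syrgkanis and Wu \cite{MSSW} introduce explorability and the method of enlarging the explored set in stages, which we use in Lemma~\ref{lem:compute}. For stochastic utilities, they obtain regret $O(\log T)$ against policies whose incentives have a fixed positive margin. Kalvit, Slivkins and Gur \cite{KSG} handle private types with linear rewards by posterior sampling, given exogenous warm-up data. Recent work studies agents with outside information \cite{CCS} or unknown priors \cite{RBR}. Sellke and Slivkins \cite{SS} bound the time needed to explore all arms. Their lower bound sums the BIC constraints over rounds, as ours does. In mechanism design, exact incentives are obtained from noisy samples through Bernoulli factories \cite{DHKN}, and our corrections have a similar purpose.

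Without incentives, optimal coefficients of $\ln T$ go back to Lai and Robbins \cite{LR}. Agrawal, Teneketzis and Anantharam \cite{ATA} and Graves and Lai \cite{GL} express them for structured problems by a separate program for each state. Our information constraints and rivals are adapted from theirs. The new feature of our program is that incentives couple the states. Exploring according to the allocation for an estimated state is a standard idea \cite{Chernoff,ATA,CMP}. Bounded regret in structured bandits is studied in \cite{LM}, and we use change of measure in the form of \cite{GMS}. Square-root terms caused by equally close alternatives are known in sequential testing \cite{DTV}, and Example~\ref{ex:sqrt} exploits this effect.

\section{Model and Preliminaries}\label{sec:model}

We use the private-types model of \cite{IMSW}. An instance consists of finite sets $\Omega$, $\Theta$ and $\A$ of states, types and actions, a prior $p$ on $\Omega$, a distribution $q$ on $\Theta$, and a reward function $u:\Theta\times\A\times\Omega\to[0,1]$. We discard states and types of probability zero. The state is drawn from $p$ once and is not revealed. A \emph{menu} is a map $m:\Theta\to\A$, and $\M$ is the set of menus.

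In round $t$ the principal recommends a menu $m_t$. An agent arrives with a type $\theta_t$ drawn independently from $q$. She knows the instance, the policy, $t$, $\theta_t$ and $m_t$, and nothing else. If she obeys, she takes action $m_t(\theta_t)$. The principal observes the \emph{sample} $o_t$, which is the action together with its reward. Let $D_m(\w)$ be the law of a sample of menu $m$ in state $\w$, with probabilities $D_m(o\mid\w)$. The mean reward is $v_m(\w)=\sum_\theta q(\theta)\,u(\theta,m(\theta),\w)$.

The proofs of our two theorems use only two facts about samples: they take finitely many values, and $D_m(\w)$ determines $v_m(\w)$. So the theorems also hold if only the reward is observed, if the type is reported after each round, or if rewards are random with known finitely supported laws and means $u$. In each case, explorability refers to the feedback in question.

A \emph{history} is a sequence $h=(m_1,o_1,\dots,m_t,o_t)$, and $H_t$ denotes the history after $t$ rounds. A policy is a randomized online rule for choosing menus. We write $\PP_\w$ and $\E_\w$ for probability and expectation in state $\w$ when agents obey. For each policy $\pi$,
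\begin{equation}\label{eq:factor}
\PP_\w[H_t=h]=\pi(h)\,L_h(\w),\qquad L_h(\w)=\prod_{s\le t}D_{m_s}(o_s\mid\w),
\end{equation}
where the factor $\pi(h)$ does not depend on $\w$. Likewise, the law of $m_{t+1}$ given $H_t$ does not depend on $\w$. A policy is \emph{finite} if it runs for a fixed finite number of rounds. Constants in $O(\cdot)$ may depend on the instance, but not on $T$.

\xhdr{Bayesian incentive-compatibility.}
The \emph{profile} of menu $m$ in round $t$ is the vector $x_{t,m}\in\R^\Omega$ with $x_{t,m}(\w)=\PP_\w[m_t=m]$. Define the convex cone
\[
K_m=\Bigl\{x\in\R^\Omega_{\ge0}:\ \sum_\w p(\w)\,x(\w)\bigl(u(\theta,m(\theta),\w)-u(\theta,a,\w)\bigr)\ge0\quad\forall\,\theta\in\Theta,\ a\in\A\Bigr\}.
\]

\begin{definition}
A policy is \emph{BIC} if $x_{t,m}\in K_m$ for all rounds $t$ and menus $m$.
\end{definition}

By Bayes' rule, this says that no type gains by deviating, conditional on the recommended menu. The $\delta$-BIC property of \cite{IMSW} allows a conditional gain of up to $\delta$.

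If finite BIC policies are run one after another, each ignoring earlier data, the result is BIC and the runs are independent given the state. The \emph{greedy menu} $g(h)$ gives each type $\theta$ an action that maximizes $\sum_\w p(\w)L_h(\w)u(\theta,\cdot,\w)$, with ties broken in a fixed way. Thus $L_h\in K_{g(h)}$. Spare probability can always be spent on the greedy menu.

\begin{claim}\label{cl:greedy}
Let $H$ be the history of a finite policy, and let $\psi_m(H)\ge0$ satisfy $\sum_m\psi_m(H)\le1$. Recommend each $m$ with probability $\psi_m(H)$, and $g(H)$ with the remaining probability. Then the profile of $m$ is $(\E_\w\psi_m(H))_{\w\in\Omega}$ plus a vector in $K_m$.
\end{claim}

\begin{proof}
By \eqref{eq:factor}, the additional vector is $\sum_{h:\,g(h)=m}\pi(h)\bigl(1-\sum_{m'}\psi_{m'}(h)\bigr)L_h$.
\end{proof}

\xhdr{Explorability and the benchmark.}
A menu is \emph{explorable} in state $\w$ if some BIC policy recommends it with positive probability in some round in that state. Let $\M_\w$ be the set of these menus, and let $E_m=\{\w:m\in\M_\w\}$. Put
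\[
v^*(\w)=\max_{m\in\M_\w}v_m(\w),\qquad \Delta_m(\w)=v^*(\w)-v_m(\w),\qquad \M^*_\w=\{m\in\M_\w:\Delta_m(\w)=0\}.
\]
The benchmark of \cite{IMSW} is $\OPT=\sum_\w p(\w)v^*(\w)$. The \emph{regret} of a policy $\pi$ is $T\cdot\OPT$ minus its expected total reward, that is,
\[
R_\pi(T)=\sum_{t\le T}\sum_{\w,m}p(\w)\,x_{t,m}(\w)\,\Delta_m(\w).
\]
Call a policy \emph{safe} if in each state $\w$ it recommends only menus in $\M_\w$. Every BIC policy is safe. The gaps $\Delta_{m_t}(\w)$ incurred by a safe policy lie in $[0,1]$.

\xhdr{Comparing states.}
Let $F=(F_\w)_{\w\in\Omega}$ be a family of sets of menus. Write
\begin{align*}
\w\preceq_F\w'&\quad\text{if }\supp D_m(\w)\subseteq\supp D_m(\w')\text{ for all }m\in F_\w,\\
\w\sim_F\w'&\quad\text{if }D_m(\w)=D_m(\w')\text{ for all }m\in F_\w .
\end{align*}
A vector $x\in\R_{\ge0}^\Omega$ is \emph{$F$-admissible} if $x(\w)=x(\w')$ whenever $\w\sim_F\w'$, and $x(\w')>0$ whenever $x(\w)>0$ and $\w\preceq_F\w'$. For a finite policy $\pi$, let $F^\pi_\w$ be the set of menus that it recommends with positive probability in state $\w$.

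\begin{claim}\label{cl:compare}
Fix a policy and $t\ge0$, and let $P_\w$ be the law of $H_t$ in state $\w$.
\begin{enumerate}
\item[(a)] Suppose that in each state $\w$, the first $t$ rounds use only menus in $F_\w$. Then $\w\preceq_F\w'$ implies $\supp P_\w\subseteq\supp P_{\w'}$, and $\w\sim_F\w'$ implies $P_\w=P_{\w'}$. Consequently, the profiles in rounds $1,\dots,t+1$ are $F$-admissible.
\item[(b)] If the policy $\pi$ has length $t$ and $F=F^\pi$, then both implications are equivalences.
\end{enumerate}
\end{claim}

\begin{proof}
A history $h\in\supp P_\w$ contains only menus in $F_\w$. So $\w\preceq_F\w'$ gives $L_h(\w')>0$, and $\w\sim_F\w'$ gives $L_h(\w')=L_h(\w)$. Now (a) follows from \eqref{eq:factor}. For (b), let $m\in F_\w$, and take a prefix $(h,m)$ that has positive probability in state $\w$. In every state $\w'$ where this prefix is possible, the next sample has conditional law $D_m(\w')$. Hence inclusion of supports and equality both pass from $P_\w,P_{\w'}$ to $D_m(\w),D_m(\w')$.
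\end{proof}

Concatenating one witness for each pair $(\w,m)$ with $m\in\M_\w$ gives a finite BIC policy $\pi^0$ with $F_\w^{\pi^0}=\M_\w$ for all $\w$. Lemma~\ref{lem:compute} constructs such a policy explicitly. For this family we omit $F$ from the notation. By Claim~\ref{cl:compare}, $\preceq$ is a preorder, $\sim$ is an equivalence relation, and
\[
\w\preceq\w'\quad\Longrightarrow\quad\M_\w\subseteq\M_{\w'} .
\]
The classes of $\sim$ are called \emph{cells}. States in one cell have the same $\M_\w$, $v^*(\w)$ and $\M^*_\w$. Let $V_m$ be the space of vectors that are constant on cells and vanish outside $E_m$. By Claim~\ref{cl:compare}(a), each profile $x_{t,m}$ of a safe policy lies in $V_m$. Let $b_m$ be the sum of the profiles of $m$ over the rounds of $\pi^0$. Then
\begin{equation}\label{eq:base}
b_m\in K_m\cap V_m,\qquad \supp b_m=E_m .
\end{equation}

\xhdr{The exploration program.}
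The following states are the source of logarithmic regret.

\begin{definition}
State $\w'$ is a \emph{rival} of $\w$ if $\w\preceq\w'$, $v^*(\w')>v^*(\w)$, and $D_m(\w)=D_m(\w')$ for all $m\in\M^*_\w$. The set of rivals is denoted $\B_\w$. It depends only on the cell of $\w$.
\end{definition}

For $\w'\in\B_\w$ and $m\in\M_\w$, let $\kappa_m(\w,\w')=\KL(D_m(\w)\,\|\,D_m(\w'))$. This is finite because $\w\preceq\w'$. (Appendix~\ref{app:info} collects the facts about divergence that we use.) Define $c$ as the value of the following linear program in the vectors $\eta_m\in\R^\Omega_{\ge0}\cap V_m$, $m\in\M$:
\begin{align}
\text{minimize}\quad&\cost(\eta)=\sum_\w p(\w)\sum_{m\in\M_\w}\eta_m(\w)\,\Delta_m(\w)\label{eq:LP}\\
\text{subject to}\quad&\sum_{m\in\M_\w}\eta_m(\w)\,\kappa_m(\w,\w')\ge1&&\forall\,\w\in\Omega,\ \w'\in\B_\w,\label{eq:info}\\
&\eta_m\in K_m&&\forall\,m\in\M.\label{eq:obey}
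\end{align}
One should think of $\eta_m(\w)\ln T$ as a number of recommendations of $m$ in state $\w$.

\begin{claim}\label{cl:LP}
The minimum is attained, and $c=0$ if and only if no state has a rival.
\end{claim}

\begin{proof}
A rival $\w'$ of $\w$ lies in a different cell, so $\kappa_m(\w,\w')>0$ for some $m\in\M_\w$. By \eqref{eq:base}, a large multiple of $(b_m)$ is feasible. The objective is nonnegative, so the minimum is attained. If there are no rivals, $\eta=0$ is feasible. If $\w'\in\B_\w$, then $\kappa_m(\w,\w')=0$ for $m\in\M^*_\w$, and \eqref{eq:info} forces positive weight on a menu with a positive gap.
\end{proof}

\section{Comparative Statics}\label{sec:statics}

We examine how the optimal regret responds to the feedback, the incentives and the number of rivals. This section uses the results of Sections~\ref{sec:lower} and~\ref{sec:upper}, whose proofs do not depend on it.

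In each example, states and types are uniformly distributed. One type is \emph{flexible}, and the others are \emph{loyal}. The loyal type $(a,r)$, where $r\ge\frac14$, receives $r$ from action $a$ and $0$ from all other actions, in every state. Every $\delta$-BIC policy with $0\le\delta<\frac14$ must recommend $a$ to this type. We therefore name a menu by the action it gives to the flexible type.

\xhdr{Regret and the feedback.}
Suppose that the sample reveals the type, and rewards are deterministic. Then $\supp D_m(\w)\subseteq\supp D_m(\w')$ forces $D_m(\w)=D_m(\w')$. So $\preceq$ coincides with $\sim$, there are no rivals, and the regret is bounded. This agrees with the bounded regret obtained in \cite{IMSW} for reported types. With private types, rivals appear in very small instances.

\begin{example}\label{ex:small}
Let $\Omega=\{0,1\}$ and $\A=\{\actA,\actB\}$. The flexible type receives $\frac12$ from $\actA$. From $\actB$ it receives $\frac14$ in state $0$ and $1$ in state $1$. There is one loyal type, $(\actB,\frac14)$.
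\end{example}

\begin{claim}
In Example~\ref{ex:small}, $c=1/(16\ln2)$ and $R^*(T)=c\ln T+O(1)$.
\end{claim}

\begin{proof}
Menu $\actB$ is greedy at the start. Menu $\actA$ is greedy after two or more samples of $\actB$ that all have reward $\frac14$. So both are explorable in both states. The only rivalry is $1\in\B_0$, with $\kappa_{\actB}(0,1)=\ln2$ and $p(0)\Delta_{\actB}(0)=\frac1{16}$. Hence $\eta_{\actB}\equiv1/\ln2$, $\eta_{\actA}=0$ is optimal.

For $T\ge4$, recommend $\actB$ for $k=\lceil\log_2T\rceil$ rounds, and afterwards the greedy menu for these $k$ samples. This is BIC. After round $k$ it errs only in state $1$, with probability $2^{-k}$. Its regret is therefore at most $k/16+T2^{-k}=c\ln T+O(1)$. Theorem~\ref{thm:lower} gives the matching bound.
\end{proof}

\xhdr{Regret and incentives.}
Incentives determine which menus are explorable. Constraint \eqref{eq:obey} is a separate effect, which persists after all of these menus have been reached.

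\begin{example}\label{ex:price}
Let $\Omega=\{0,1\}$, $\A=\{\actA,\actB,\actD\}$ and $0<\eps<\frac18$. The flexible type has the following rewards.
\[
\begin{array}{c|ccc}
&\actA&\actB&\actD\\\hline
\w=0&1/2&1/4&1/2-\eps\\
\w=1&1/2&3/4&1/2+2\eps
\end{array}
\]
The loyal types are $(\actB,\frac14)$, $(\actB,\frac34)$, $(\actD,\frac12-\eps)$ and $(\actD,\frac12+2\eps)$.
\end{example}

\begin{claim}
In Example~\ref{ex:price}, $c=1/(16\ln2)$, whereas some safe policy has regret at most $(8\eps c+o(1))\ln T$.
\end{claim}

\begin{proof}
Menu $\actD$ is greedy at the start. Its samples have the same support in both states, and they can move the posterior arbitrarily close to either state. So all three menus are explorable in both states. The only rivalry is $1\in\B_0$, and $\kappa_{\actB}(0,1)=\kappa_{\actD}(0,1)=\frac15\ln2$. Thus \eqref{eq:info} reads $\eta_{\actB}(0)+\eta_{\actD}(0)\ge5/\ln2$, and
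\[
10\cost(\eta)=\tfrac14\eta_{\actB}(0)+\eps\,\eta_{\actD}(0)+(\tfrac14-2\eps)\,\eta_{\actD}(1)+\tfrac14\eta_{\actA}(1).
\]
For the flexible type to prefer $\actD$ to $\actA$, we need $\eta_{\actD}(1)\ge\frac12\eta_{\actD}(0)$. This gives $10\cost(\eta)\ge\frac14\eta_{\actB}(0)+\frac18\eta_{\actD}(0)\ge5/(8\ln2)$. Equality holds at the feasible point $\eta_{\actD}=\frac5{\ln2}(1,\frac12)$, $\eta_{\actA}=\eta_{\actB}=0$. Without \eqref{eq:obey}, one can take $\eta_{\actD}=\frac5{\ln2}(1,0)$, at cost $\eps/(2\ln2)=8\eps c$. Lemma~\ref{lem:target} turns this allocation into a safe policy.
\end{proof}

The optimal solution recommends $\actD$ about $\frac52\log_2T$ times in state $1$, where it is inferior and its samples are not needed. These recommendations serve only to make $\actD$ credible in state $0$.

\xhdr{Regret and the number of rivals.}
When two rivals are equally hard to reject, the principal must wait for the slower of two random processes.

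\begin{example}\label{ex:sqrt}
Let $\Omega=\{0,1,2\}$, $\A=\{\actA,\actB\}$ and $(r_0,r_1,r_2)=(\frac14,\frac34,1)$. In state $\w$, the flexible type receives $\frac12$ from $\actA$ and $r_\w$ from $\actB$. The loyal types are $(\actB,r_i)$ for $i=0,1,2$.
\end{example}

\begin{claim}
In Example~\ref{ex:sqrt}, $c=1/(12\ln2)$ and $R^*(T)=c\ln T+\Theta(\sqrt{\ln T})$. The lower bound also holds for $\delta$-BIC policies with $\delta<\frac14$.
\end{claim}

\begin{proof}
Menu $\actA$ reveals nothing. In state $\w$, menu $\actB$ yields $r_\w$ with probability $\frac12$ and each other $r_i$ with probability $\frac14$. Menu $\actB$ is greedy at the start, and $\actA$ is greedy after a long run of rewards $r_0$, so both are explorable in every state. We have $\B_0=\{1,2\}$, $\B_1=\B_2=\emptyset$, $\kappa_{\actB}(0,j)=\frac14\ln2$ for $j=1,2$, and $p(0)\Delta_{\actB}(0)=\frac1{48}$. So $\eta_{\actB}\equiv4/\ln2$, $\eta_{\actA}=0$ is optimal, which gives $c$. Theorem~\ref{thm:upper} gives the upper bound.

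Take $T$ large and any policy that uses only these two menus. Since $c<1$, we may assume that its regret $R$ is at most $\ln T$. Let $N$ count the rounds with menu $\actB$, and let $n_i$ count those among them with reward $r_i$. Then $R\ge\E_0N/48$, and $R\ge\E_j[T-N]/48$ for $j=1,2$. By Markov's inequality, with $\xi=96(\ln T)/T$,
\[
\PP_0[N>T/2]\le\xi,\qquad\PP_j[N\le T/2]\le\xi\quad(j=1,2).
\]
Let $P_j$ be the law of $H_T$ in state $j$, and let $Q=\frac12(P_1+P_2)$. Since $P_0/P_j=2^{n_0-n_j}$, we have $P_0/Q\le2^{1+n_0-\max(n_1,n_2)}$. By \eqref{eq:testing},
\[
\ln2\cdot\bigl(1+\E_0[n_0-\max(n_1,n_2)]\bigr)\ge\KL(P_0\|Q)\ge\ln(1/\xi)-2 .
\]
The expectation on the left equals $\frac14\E_0N-\frac12\E_0|n_1-n_2|$. Therefore
\begin{equation}\label{eq:sqrt}
R\ge\tfrac1{48}\E_0N\ge c\ln T+\tfrac1{24}\E_0|n_1-n_2|-O(\ln\ln T).
\end{equation}

Let $k=\lfloor\frac12\log_2T\rfloor$. On the event $N<k$ we have $P_0/P_1\le\sqrt T$, so $\PP_0[N<k]\le\xi\sqrt T$. In state $0$, draw an infinite sequence of samples of $\actB$ in advance, and let $S_i$ be the value of $n_1-n_2$ after $i$ of them. This is a random walk with mean-zero steps in $\{-1,0,1\}$ of variance $\frac12$. Conditional on the policy's coins and the samples of $\actA$, the count $N$ is a bounded stopping time for this sequence of samples. Since $|S_i|$ is a submartingale,
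\[
\E_0|S_N|\ge\E_0|S_{\min(N,k)}|\ge\E_0|S_k|-k\,\xi\sqrt T .
\]
The last term tends to $0$. By the central limit theorem, $\E_0|S_k|$ is at least a positive constant times $\sqrt k$. Substituting into \eqref{eq:sqrt} completes the proof.
\end{proof}

\section{Lower Bound}\label{sec:lower}

BIC policies have nonnegative regret, so only the case $c>0$ needs a proof.

\begin{theorem}\label{thm:lower}
Consider an instance with private types and $c>0$. Let $\gamma$ be the least positive value of $p(\w)\Delta_m(\w)$ over $\w\in\Omega$ and $m\in\M_\w$. For every $T$, every BIC policy $\pi$ with at least $T$ rounds satisfies
\[
R_\pi(T)\ge c\,\ln\Bigl(1+\frac{\gamma\,T}{e^2c}\Bigr).
\]
\end{theorem}

\begin{proof}
Write $R=R_\pi$ and fix $0\le t<T$. Let $\xi=(R(t+1)-R(t))/\gamma$ and $n_m=\sum_{s\le t}x_{s,m}$. Then $n_m\in K_m\cap V_m$ and $\cost(n)=R(t)$.

Let $\w'\in\B_\w$. Each $m\in\M^*_\w$ belongs to $\M_{\w'}$ and has $v_m(\w')=v^*(\w)<v^*(\w')$. So a menu outside $\M^*_\w$ is suboptimal when it is used in state $\w$, and a menu inside it is suboptimal in state $\w'$. This gives
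\[
\PP_\w[m_{t+1}\notin\M^*_\w]\le\xi,\qquad\PP_{\w'}[m_{t+1}\in\M^*_\w]\le\xi .
\]
By \eqref{eq:testing} and \eqref{eq:chain},
\[
\sum_{m\in\M_\w}n_m(\w)\,\kappa_m(\w,\w')\ge\lambda,\qquad\text{where }\lambda=\ln(1/\xi)-2 .
\]
The left side is finite and some rival exists, so $\xi>0$. If $\lambda>0$, then $n/\lambda$ is feasible for \eqref{eq:LP}, and hence $R(t)\ge c\lambda$. This inequality is trivial if $\lambda\le0$. Rearranged, it says that $R(t+1)-R(t)\ge\gamma e^{-2}e^{-R(t)/c}$. Therefore
\[
e^{R(t+1)/c}\ge e^{R(t)/c}\Bigl(1+\frac{R(t+1)-R(t)}c\Bigr)\ge e^{R(t)/c}+\frac{\gamma}{e^2c}.
\]
Sum over $t$ and use $R(0)=0$.
\end{proof}

\section{Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Every instance with private types has a BIC policy $\pi$ and a constant $C$, neither depending on $T$, such that
\[
R_\pi(T)\le c\ln T+C\bigl(1+\sqrt{c\ln T}\bigr)\qquad\text{for all }T\ge1 .
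\]
In particular, the regret is bounded if no state has a rival.
\end{theorem}

We first study which profiles can be realized exactly in one round. We then show how to repair a safe policy whose profiles are close to the cones $K_m$. Finally, we construct such a policy with the right regret.

\subsection{A Single Round}

\xhdr{Exact implementation.}
By Claim~\ref{cl:compare}(a), a profile computed from the data of a policy must be admissible. Given enough independent runs, this is the only restriction up to scaling.

\begin{lemma}\label{lem:exact}
Let $\pi$ be a finite policy, and let $x$ be $F^\pi$-admissible. For all sufficiently large $k$, there is a function $\psi\ge0$ of $k$ independent runs of $\pi$ such that $\E_\w\psi=x(\w)$ for every $\w$.
\end{lemma}

\begin{proof}
We may assume $x\ne0$. Write $F=F^\pi$, and let $P_\w$ be the law of one run. Let $\w_1,\dots,\w_n$ represent the classes of $\sim_F$ within $\supp x$. By Claim~\ref{cl:compare}(b), the laws $P_{\w_i}$ are distinct. Choose $\eps>0$ smaller than half of each of their pairwise total variation distances. Let $G_i$ be the event that the empirical distribution of the $k$ histories is within $\eps$ of $P_{\w_i}$ and has the same support as $P_{\w_i}$.

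If $\PP_\w[G_i]>0$, then $\supp P_{\w_i}\subseteq\supp P_\w$. In that case $\w_i\preceq_F\w$, and so $x(\w)>0$. By the law of large numbers, the matrix $A$ with entries $A_{ji}=\PP_{\w_j}[G_i]$ tends to the identity as $k\to\infty$. So for large $k$, the system $A\alpha=(x(\w_j))_j$ has a solution with all $\alpha_i>0$. Put $\psi=\sum_i\alpha_i\one_{G_i}$. Its expectation is $x(\w_j)$ on the class of $\w_j$, and $0$ outside $\supp x$.
\end{proof}

\xhdr{Explorable menus.}
Exact implementation reduces explorability to a finite computation.

\begin{lemma}\label{lem:compute}
For a rational instance, the sets $\M_\w$ can be computed in time polynomial in the input size and $|\M|$. Hence so can $\OPT$, the cells, the rivals, and whether $c=0$. The same procedure specifies a policy $\pi^0$.
\end{lemma}

\begin{proof}
Maintain a finite BIC policy $\pi$ and its family $F=F^\pi$, starting from the policy with no rounds. Let $S_m$ be the union of the supports of the $F$-admissible vectors in $K_m$. These vectors are closed under addition, so one of them, $x_m$, has support $S_m$. Put $F'_\w=\{m:\w\in S_m\}$. By Claim~\ref{cl:compare}(a), we have the following property:
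\begin{quote}
$(*)$ If a BIC policy uses only menus from $F$ before round $t$, then it uses only menus from $F'$ in round $t$.
\end{quote}
In particular, $F_\w\subseteq F'_\w$ for all $\w$. If $F'=F$, induction on $t$ shows that every BIC policy stays within $F$. Then $F_\w=\M_\w$, and we stop with $\pi^0=\pi$.

Otherwise, Lemma~\ref{lem:exact} gives functions $\psi_m$ for the vectors $x_m$, with a common $k\ge1$. Run $\pi$ independently $k$ times. Then add one round as in Claim~\ref{cl:greedy}, with probabilities $\eps\psi_m$ for a small $\eps>0$. The new policy is BIC. Its family contains $F'$ by construction, and is contained in $F'$ by $(*)$. Repeat with this policy. There are at most $|\M||\Omega|$ strict enlargements.

Computing $S_m$ requires only $F$. Start with $S=\Omega$ and alternate two steps. First, replace $S$ by the union of the supports of the vectors in $K_m$ that vanish outside $S$ and are constant on the classes of $\sim_F$. This takes one linear program per state. Second, delete every $\w$ such that $\w\preceq_F\w'$ for some $\w'\notin S$. Neither step removes a state of $S_m$. After at most $|\Omega|+1$ repetitions nothing changes. At that point $S$ is the support of an $F$-admissible vector in $K_m$, so $S=S_m$.
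\end{proof}

\xhdr{Optimal menus.}
Agents who knew the cell would obey any optimal explorable menu.

\begin{lemma}\label{lem:optimal}
If $\Gamma$ is the cell of $\w$ and $m\in\M^*_\w$, then $\one_\Gamma\in K_m$.
\end{lemma}

\begin{proof}
Run $\pi^0$ independently $k$ times in state $\w$. The likelihood ratio of $\w'$ to $\w$ equals $1$ for $\w'\in\Gamma$. For $\w'\notin\Gamma$ it tends to $0$ almost surely, by Claim~\ref{cl:compare}(b) and the law of large numbers. So the posterior tends to $p(\cdot\mid\Gamma)$. There are finitely many types and actions, so every best response to a belief close enough to $p(\cdot\mid\Gamma)$ is a best response to $p(\cdot\mid\Gamma)$ itself. A greedy round after these runs is BIC. Taking $k$ large, we find a menu $m'\in\M_\w$ with $\one_\Gamma\in K_{m'}$.

We have $v_m\ge v_{m'}$ throughout $\Gamma$, so
\[
\sum_\theta q(\theta)\sum_{\w'\in\Gamma}p(\w')\bigl(u(\theta,m(\theta),\w')-u(\theta,m'(\theta),\w')\bigr)\ge0 .
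\]
Each inner sum is at most $0$ and each $q(\theta)$ is positive. So all inner sums vanish, and $m(\theta)$ is also a best response for every $\theta$.
\end{proof}

\xhdr{Safe menus.}
Given a history $h$, let $\Omega(h)=\{\w:L_h(\w)>0\}$. The menus in $\M(h)=\bigcap_{\w\in\Omega(h)}\M_\w$ are called \emph{safe at $h$}. This set is nonempty, since it contains the greedy menu of the empty history. A policy that always chooses from it is safe. Call $\w\in\Omega(h)$ \emph{certified} if $\w\preceq\w'$ for all $\w'\in\Omega(h)$. In that case $\M(h)=\M_\w$.

\begin{lemma}\label{lem:certify}
If $\w\in\Omega(h)$ is not certified, then there are $m\in\M(h)$, $\w'\in\Omega(h)$ and a sample $o$ such that $D_m(o\mid\w)>0=D_m(o\mid\w')$.
\end{lemma}

\begin{proof}
Suppose instead that $\supp D_m(\w)\subseteq\supp D_m(\w')$ for all $m\in\M(h)$ and $\w'\in\Omega(h)$. We show by induction that in state $\w$, the policy $\pi^0$ uses only menus in $\M(h)$. Assume this before round $t$. Then every history of length $t-1$ that $\pi^0$ can produce in state $\w$ is also possible in each $\w'\in\Omega(h)$. A menu that can follow this history is therefore explorable in each such $\w'$, which completes the induction. Thus $\M_\w=\M(h)$, and our supposition says that $\w$ is certified.
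\end{proof}

\subsection{Restoring Incentives}

\begin{lemma}\label{lem:repair}
Each instance has a constant $C_0$ with the following property. Let $\sigma$ be a safe policy with profiles $x_{t,m}$, $t\ge1$. Let $y_{t,m}\in K_m\cap V_m$, and put $d_t=\sum_m\|x_{t,m}-y_{t,m}\|_1$. Then there is a BIC policy $\pi$ such that
\[
R_\pi(T)\le R_\sigma(T)+C_0\Bigl(1+\sum_{t\le T}d_t\Bigr)\qquad\text{for all }T .
\]
\end{lemma}

\begin{proof}
Let $\beta$ be half the least positive entry of the vectors $b_m$. Consider the triples $j=(m,\Gamma,s)$ in which $\Gamma\subseteq E_m$ is a cell and $s\in\{-1,1\}$. The vector $b_m+s\beta\one_\Gamma$ is nonnegative, is constant on cells, and has support $E_m$. So it is admissible. By Lemma~\ref{lem:exact}, it is the expectation of some $\psi_j(W)\ge0$, where $W$ is the history of $k$ independent runs of $\pi^0$. There are finitely many triples, so one $k$ serves for all of them. Choose $\eps>0$ with $\eps\psi_j\le1$ for all $j$, and let $\rho=\eps\beta$.

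\emph{Correction $j$} recommends $m$ with probability $\eps\psi_j(W)$, and $g(W)$ otherwise. By Claim~\ref{cl:greedy} and \eqref{eq:base}, its profile for $m$ is $s\rho\one_\Gamma$ plus a vector in $K_m$. Its profile for any other menu $m'$ lies in $K_{m'}$.

Put $z_{\tau,m}=y_{\tau,m}-x_{\tau,m}\in V_m$, and write $z_{\tau,m}(\Gamma)$ for its value on a cell. Let $Z_\tau=\rho+\sum_{m,\Gamma}|z_{\tau,m}(\Gamma)|$. These numbers do not depend on any observation. The policy $\pi$ is Algorithm~\ref{alg:repair}.

\begin{algorithm}[ht]
\caption{The BIC policy $\pi$ built from a safe policy $\sigma$}\label{alg:repair}
\begin{algorithmic}[1]
\STATE Run $\pi^0$ independently $k$ times and store the history $W$. Set the counter $\tau\leftarrow1$.
\FOR{each later round}
\STATE Use fresh randomness to select exactly one of the following options.
\STATE With probability $\rho/Z_\tau$: play round $\tau$ of $\sigma$, give the sample to $\sigma$, and increase $\tau$ by $1$.
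\STATE For each $(m,\Gamma)$, with probability $|z_{\tau,m}(\Gamma)|/Z_\tau$: play correction $(m,\Gamma,\operatorname{sign}z_{\tau,m}(\Gamma))$ and discard the sample.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\emph{Incentives.} The warm-up is BIC. Since types are i.i.d., we may generate the whole trajectory of $\sigma$ in advance. The sequence of selected options is independent of the state, of $W$ and of this trajectory. Fix a later round, and condition on the counter being $\tau$. The profile of $m$ is then
\[
\frac1{Z_\tau}\Bigl(\rho\,x_{\tau,m}+\rho\sum_\Gamma z_{\tau,m}(\Gamma)\,\one_\Gamma+\nu\Bigr)=\frac{\rho\,y_{\tau,m}+\nu}{Z_\tau}
\]
for some $\nu\in K_m$. This vector lies in $K_m$. The law of the counter is the same in all states, so the unconditional profile is a convex combination of such vectors. Hence $\pi$ is BIC.

\emph{Regret.} Both policies are safe, so all gaps lie in $[0,1]$. The warm-up costs at most its length. By time $T$, the policy $\pi$ has played a prefix of the first $T$ rounds of $\sigma$, at an expected cost of at most $R_\sigma(T)$. The expected number of corrections at counter value $\tau$ is $(Z_\tau-\rho)/\rho\le d_\tau/\rho$, and only values $\tau\le T$ occur by time $T$.
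\end{proof}

\subsection{Main Recommendation Policy}

Fix nonnegative vectors $\eta_m\in V_m$ that satisfy \eqref{eq:info}, with $\eta=0$ if there are no rivals. Constants below may depend on $\eta$. We will need \eqref{eq:obey} only in the final proof. Let $\bar\eta=\max_\w\sum_m\eta_m(\w)$ and $t_0=2+2\bar\eta$, and set
\[
w_t=\frac1{t+t_0},\qquad f_t=(t+t_0)\ln^2(t+t_0),\qquad
\eps_t=\begin{cases}w_t/\sqrt{\ln(t+t_0)}&\text{if some state has a rival,}\\0&\text{otherwise.}\end{cases}
\]
Then $\bar\eta w_t+\eps_t\le\frac12$ and $\sum_t1/f_t<\infty$. Algorithm~\ref{alg:target} defines a policy $\sigma$. It is safe, because $\M(h)=\M_{\hw_t}$ whenever $\hw_t$ is certified.

\begin{algorithm}[ht]
\caption{Round $t$ of the safe policy $\sigma$, given its history $h$}\label{alg:target}
\begin{algorithmic}[1]
\STATE Let $\hw_t$ maximize $L_h$, with ties broken in a fixed way.
\STATE Call the round \emph{doubtful} if $\hw_t$ is not certified, or if $L_h(\hw_t)\le f_tL_h(\w')$ for some $\w'\in\B_{\hw_t}$.
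\STATE Use fresh randomness to select exactly one of the following options.
\STATE \textbf{Planned} (only if $\hw_t$ is certified): recommend each $m$ with probability $w_t\,\eta_m(\hw_t)$.
\STATE \textbf{Forced}: with probability $\eps_t$, recommend a uniformly random menu from $\M(h)$.
\STATE \textbf{Default}: with the remaining probability, which is at least $\frac12$, recommend a uniformly random menu from $\M(h)$ if the round is doubtful, and from $\M^*_{\hw_t}$ otherwise.
\end{algorithmic}
\end{algorithm}

For the analysis, fix the true state $\w$. Write $L_t=L_{H_t}$ and $\ell=\ln(T+t_0)\ge1$. Round $t$ is \emph{good} if $\hw_t$ is certified and $\hw_t\sim\w$, and \emph{bad} otherwise. It is \emph{misled} if it is not doubtful and $\M^*_{\hw_t}\not\subseteq\M^*_\w$. A menu $m$ is \emph{useful} in round $t$ if at least one of the following holds:
\begin{enumerate}
\item[(U1)] $D_m(\hw_t)\ne D_m(\w)$;
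\item[(U2)] $D_m(o\mid\w)>0=D_m(o\mid\w')$ for some sample $o$ and some $\w'\in\Omega(H_{t-1})$.
\end{enumerate}
For fixed $\w$, all of these properties are determined by $H_{t-1}$.

\begin{lemma}\label{lem:useful}
$\sum_{t\ge1}\PP_\w[m_t\text{ is useful in round }t]=O(1)$.
\end{lemma}

\begin{proof}
Fix $\w'$ and let $Y_t=\sqrt{L_t(\w')/L_t(\w)}$. By \eqref{eq:affinity} and finiteness, there is a constant $\alpha>0$ such that
\[
\E_\w[Y_t\mid H_{t-1},m_t]=Y_{t-1}\sum_o\sqrt{D_{m_t}(o\mid\w)D_{m_t}(o\mid\w')}\le Y_{t-1}(1-\alpha I_t),
\]
where $I_t$ is the indicator of $D_{m_t}(\w)\ne D_{m_t}(\w')$. Telescoping from $Y_0=1$ gives $\sum_t\E_\w[Y_{t-1}I_t]\le1/\alpha$. When $\hw_t=\w'$ we have $Y_{t-1}\ge1$. Summing over $\w'$, the expected number of rounds in which $m_t$ satisfies (U1) is at most $|\Omega|/\alpha$.

Let $\mu$ be the least positive value of $D_m(o\mid\w)$. When $m_t$ satisfies (U2), the set $\Omega(H_{t-1})$ loses a state with conditional probability at least $\mu$. This set never grows, so the expected number of such rounds is at most $|\Omega|/\mu$.
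\end{proof}

\begin{lemma}\label{lem:bad}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\sum_{t\ge1}\PP_\w[t\text{ is bad and doubtful}]=O(1)$.
\item[(b)] If some state has a rival, then $\sum_{t\le T}w_t\,\PP_\w[t\text{ is bad}]=O(\sqrt\ell)$.
\item[(c)] $\sum_{t\ge1}\PP_\w[t\text{ is misled}]=O(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that in a bad round, some menu in $\M(H_{t-1})$ is useful. If $\hw_t$ is not certified, apply Lemma~\ref{lem:certify} to $\hw_t$. The resulting menu satisfies (U2) unless it satisfies (U1). If $\hw_t$ is certified, then $\hw_t\not\sim\w$, so some menu in $\M_{\hw_t}=\M(H_{t-1})$ satisfies (U1).

A bad and doubtful round therefore plays a useful menu with probability at least $1/(2|\M|)$, and Lemma~\ref{lem:useful} gives (a). Every bad round does so with probability at least $\eps_t/|\M|$. Hence $\sum_t\eps_t\PP_\w[t\text{ is bad}]=O(1)$. This gives (b), since $w_t\le\eps_t\sqrt\ell$ for $t\le T$.

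In a misled round $\hw_t$ is certified, so $\hw_t\preceq\w$ and $\M^*_{\hw_t}\subseteq\M_\w$. If some menu in $\M^*_{\hw_t}$ satisfies (U1), it is played with probability at least $1/(2|\M|)$. The expected number of these rounds is $O(1)$. Otherwise, every $m\in\M^*_{\hw_t}$ has $D_m(\hw_t)=D_m(\w)$, and so $v_m(\w)=v^*(\hw_t)$. One of these menus is suboptimal in state $\w$, so $v^*(\w)>v^*(\hw_t)$. Thus $\w\in\B_{\hw_t}$. Since the round is not doubtful, $L_{t-1}(\hw_t)>f_tL_{t-1}(\w)$. Each ratio $L_{t-1}(\w')/L_{t-1}(\w)$ has expectation at most $1$. By Markov's inequality and a union bound, this event has probability at most $|\Omega|/f_t$, which is summable.
\end{proof}

It remains to show that the planned recommendations supply almost all the evidence needed against the rivals.

\begin{lemma}\label{lem:doubt}
Let $N$ be the number of rounds $t\le T$ that are good and doubtful. Then $\E_\w N=O(\sqrt\ell)$, and $N=0$ if $\B_\w=\emptyset$.
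\end{lemma}

\begin{proof}
In a good round we have $\B_{\hw_t}=\B_\w$, $\eta_m(\hw_t)=\eta_m(\w)$ and $\M(H_{t-1})=\M_\w$. Since $\sigma$ is safe, we also have $L_{t-1}(\hw_t)=L_{t-1}(\w)$. The second assertion follows, so assume $\B_\w\ne\emptyset$.

Fix $\w'\in\B_\w$. Let $\Lambda_t=\ln(L_t(\w)/L_t(\w'))$, which is finite because $\w\preceq\w'$. Let $N_{\w'}$ count the good rounds $t\le T$ with $\Lambda_{t-1}\le\ln f_t$. These rounds are doubtful, and $N\le\sum_{\w'\in\B_\w}N_{\w'}$. Write $\Lambda_t=A_t+X_t$, where
\[
A_t=\sum_{s\le t}\E_\w\bigl[\kappa_{m_s}(\w,\w')\mid H_{s-1}\bigr]
\]
and $X_t$ is a martingale with $X_0=0$. The increments of $A$ are nonnegative. In a good round $s$, the planned option contributes at least $w_s$, by \eqref{eq:info}. If the round is also doubtful, the default option contributes at least a further
\[
\kappa_0=\frac1{2|\M|}\max_{m\in\M_\w}\kappa_m(\w,\w')>0 .
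\]

Let $J=\sum_{s\le T}w_s\one\{s\text{ is bad}\}$ and $X^*=\max_{t\le T}|X_t|$. If $N_{\w'}\ge1$, let $\tau$ be the last round that it counts. On every sample path,
\[
\kappa_0(N_{\w'}-1)+\sum_{s<\tau}w_s-J\;\le\;A_{\tau-1}\;\le\;\ln f_\tau+X^* .
\]
Now $\sum_{s<\tau}w_s\ge\ln(\tau+t_0)-\ln(1+t_0)$ and $\ln f_\tau\le\ln(\tau+t_0)+2\ln\ell$. Hence
\begin{equation}\label{eq:pathwise}
\kappa_0(N_{\w'}-1)\le\ln(1+t_0)+2\ln\ell+J+X^*,
\end{equation}
and this also holds if $N_{\w'}=0$. Lemma~\ref{lem:bad}(b) gives $\E_\w J=O(\sqrt\ell)$.

The increments of $\Lambda$ are bounded by a constant. They vanish when $m_t\in\M^*_\w$, because $\w'$ is a rival. So $\E_\w X_T^2=O(\E_\w U)$, where $U$ counts the rounds $t\le T$ with $m_t\notin\M^*_\w$. Each such round uses the planned or forced option, or is doubtful, or is misled. The two options are used $O(\ell)$ times in expectation. By Lemma~\ref{lem:bad}(a,c), it follows that $\E_\w U\le O(\ell)+\E_\w N$. Doob's $L^2$ maximal inequality now gives
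\[
\E_\w X^*\le2\sqrt{\E_\w X_T^2}=O\bigl(\sqrt{\ell+\E_\w N}\bigr).
\]
Take expectations in \eqref{eq:pathwise} and sum over $\w'$. We obtain $\E_\w N=O(\sqrt{\ell+\E_\w N})$. Since $\E_\w N$ is finite and $\ell\ge1$, this implies $\E_\w N=O(\sqrt\ell)$.
\end{proof}

We can now compare $\sigma$ with the plan. Let $x_{t,m}$ be the profiles of $\sigma$. Let $x^{\mathrm{def}}_{t,m}(\w)$ be the probability that, in state $\w$, round $t$ recommends $m$ through the default option. By Claim~\ref{cl:compare}(a), this vector is constant on cells. Define
\begin{equation}\label{eq:y}
y_{t,m}(\w)=w_t\,\eta_m(\w)+\one\{m\in\M^*_\w\}\;x^{\mathrm{def}}_{t,m}(\w),\qquad d_t=\sum_m\|x_{t,m}-y_{t,m}\|_1 .
\end{equation}
Let $\zeta=\sqrt\ell$ if some state has a rival, and $\zeta=1$ otherwise.

\begin{lemma}\label{lem:target}
$\sum_{t\le T}d_t=O(\zeta)$, and $R_\sigma(T)\le\cost(\eta)\ln T+O(\zeta)$.
\end{lemma}

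\begin{proof}
Fix $\w$. In a good round, the planned option recommends $m$ with probability exactly $w_t\eta_m(\w)$. The default option leaves $\M^*_\w$ only in rounds that are doubtful or misled. Therefore
\[
\sum_m|x_{t,m}(\w)-y_{t,m}(\w)|\le2\bar\eta\,w_t\,\PP_\w[t\text{ is bad}]+\eps_t+\PP_\w[t\text{ is doubtful or misled}].
\]
If there are no rivals, the first two terms vanish. Otherwise, their sums over $t\le T$ are $O(\sqrt\ell)$, by Lemma~\ref{lem:bad}(b) and the integral bound $\sum_{t\le T}\eps_t\le2\sqrt\ell$. The third term sums to $O(\zeta)$, by Lemma~\ref{lem:bad}(a,c) and Lemma~\ref{lem:doubt}. Summing over $\w$ proves the first assertion.

The second term of $y_{t,m}(\w)$ is nonzero only when $\Delta_m(\w)=0$. Hence
\[
R_\sigma(T)\le\cost(\eta)\sum_{t\le T}w_t+\sum_{t\le T}d_t ,
\]
and $\sum_{t\le T}w_t\le1+\ln T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
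Take an optimal solution $\eta$ of \eqref{eq:LP}, with $\eta=0$ if there are no rivals. The first term of $y_{t,m}$ in \eqref{eq:y} lies in $K_m\cap V_m$, by \eqref{eq:obey}. The second term is a nonnegative combination of the vectors $\one_\Gamma$, over the cells $\Gamma$ in which $m$ is an optimal explorable menu. It lies in $K_m\cap V_m$ by Lemma~\ref{lem:optimal}. So Lemmas~\ref{lem:repair} and~\ref{lem:target} give a BIC policy $\pi$ with $R_\pi(T)\le c\ln T+O(\zeta)$. By Claim~\ref{cl:LP}, $\zeta=O(1+\sqrt{c\ln T})$. Neither algorithm refers to $T$.
\end{proof}

Algorithm~\ref{alg:repair} needs the exact profiles of $\sigma$. The policy $\sigma$ depends on its history only through the number of occurrences of each menu--sample pair. For a fixed instance there are polynomially many (in $t$) vectors of such counts, so a forward recursion computes the profiles in polynomially many operations.

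\appendix
\section{Facts from Information Theory}\label{app:info}

Let $P$ and $Q$ be distributions on a finite set, and let $\KL(P\|Q)=\sum_zP(z)\ln(P(z)/Q(z))$. The facts below are standard. See \cite{GMS} for the use of the first two in bandit lower bounds.

\xhdr{Testing.}
For an event $G$, the data-processing inequality bounds $\KL(P\|Q)$ from below by the divergence between the Bernoulli laws with means $P(G)$ and $Q(G)$. Binary entropy is at most $\ln2$, so that divergence is at least $P(G)\ln(1/Q(G))-\ln2$. Since $\xi\ln(1/\xi)\le1/e$, it follows that
\begin{equation}\label{eq:testing}
P(G)\ge1-\xi\ \text{ and }\ Q(G)\le\xi\quad\Longrightarrow\quad\KL(P\|Q)\ge\ln(1/\xi)-2 .
\end{equation}
The right side is $+\infty$ for $\xi=0$, and the statement is trivial for $\xi\ge1$.

\xhdr{Chain rule.}
Fix a safe policy and a rival $\w'\in\B_\w$. Let $P$ and $Q$ be the laws of $(H_t,m_{t+1})$ in states $\w$ and $\w'$. The policy's factors in \eqref{eq:factor} cancel in $P/Q$. Taking the expectation of the logarithm gives
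\begin{equation}\label{eq:chain}
\KL(P\|Q)=\sum_{s\le t}\sum_{m\in\M_\w}x_{s,m}(\w)\,\kappa_m(\w,\w').
\end{equation}

\xhdr{Hellinger affinity.}
Expanding the square shows that
\begin{equation}\label{eq:affinity}
\sum_z\sqrt{P(z)Q(z)}=1-\tfrac12\sum_z\bigl(\sqrt{P(z)}-\sqrt{Q(z)}\bigr)^2 ,
\end{equation}
which is less than $1$ unless $P=Q$.

\end{document}
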